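# On a short convergence proof for the fast deterministic block Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the convergence theorem of Chen and Huang for the fast deterministic block Kaczmarz method. The hypotheses are unchanged: the real system $Ax=b$ is consistent, $A$ has no zero row, and the initial guess lies in the range of $A^T$. All conclusions are recovered with the same constants, including the equality case. Everything needed about the greedy selection follows from summing one entrywise inequality, so no case analysis is required.

**Keywords** Consistent linear systems · Block Kaczmarz method · Greedy selection · Error estimate

**Mathematics Subject Classification (2010)** 15A06 · 65F10 · 65F20

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have no zero row, let $b\in\mathbb R^m$, and suppose that the system

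$$Ax=b \tag{1.1}$$

is consistent. The vector to be approximated is its least-norm solution $x_\star=A^\dagger b$.

Kaczmarz's method [6] projects the iterate onto the solution set of one equation at a time. Block versions project onto the solution set of a subsystem, which is chosen cyclically by Elfving [4], randomly by Needell and Tropp [8], and greedily by Niu and Zheng [9]. Solving the subsystem can be avoided by averaging single-row projections, as in Necoara [7], or by taking the step

$$x_{k+1}=x_k+\frac{\eta^T(b-Ax_k)}{\|A^T\eta\|_2^2}A^T\eta, \tag{1.2}$$

which Gower and Richtárik [5] studied for Gaussian vectors $\eta$.

In the fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [3], $\eta$ is the residual restricted to the rows that pass the greedy test of Bai and Wu [1, 2]. The main result [3, Theorem 3.1] is a linear error estimate whose constant involves a ratio $q_k$, which compares the unselected residuals with the largest one. Its proof first shows that the iterates exist and that the block is nonempty. It then bounds the greedy threshold in three separate cases, and finally checks that the contraction factor lies in $[0,1)$.

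The closest later analyses are those of Wu, Cui and Zuo [11, Theorem 3.1], for a relaxed greedy test, and of Wu, Zuo and Wang [12, Theorem 4.2], for a momentum variant. They avoid the three cases, but for the FDBK method they give the weaker estimate in which $q_k$ is replaced by $1$. Xiao, Yin and Zheng [13] adapt the argument of [3] to a different selection rule. We know of no proof of the full theorem other than the original.

This paper proves the full theorem without the three cases. We round each normalized squared residual up to one of the values $0$, $q_k$, $1$, and sum over the rows. This can be done before the block is known to be nonempty. A single sum therefore yields the nonemptiness of the block, the bound on the threshold and the equality case together. The one-step estimate that accompanies it is standard, and Section 4 states which ingredients come from earlier work.

Section 2 recalls the method and estimates one step. Section 3 proves the theorem. Section 4 compares the proofs and gives an example, and Section 5 concludes.

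We keep the notation of [3]. Thus $[m]=\{1,\dots,m\}$, $e_i$ is the $i$th coordinate vector, $A^{(i)}$ is the $i$th row of $A$, and $u^{(i)}$ is the $i$th entry of $u$. The restrictions of $A$ and $u$ to the rows in a set $\tau$ are $A_\tau$ and $u_\tau$, with norm zero if $\tau$ is empty. The range is written $\mathscr R(\cdot)$, the largest eigenvalue $\lambda_{\max}$, and the smallest *nonzero* eigenvalue $\lambda_{\min}$. Besides $x_\star\in\mathscr R(A^T)$, we use only the following consequences of the singular value decomposition:

$$\|Au\|_2^2\ge\lambda_{\min}(A^TA)\|u\|_2^2\quad\text{for }u\in\mathscr R(A^T), \tag{1.3}$$

$$\|B^Tv\|_2^2\le\lambda_{\max}(BB^T)\|v\|_2^2,\qquad \lambda_{\max}(BB^T)\le\|B\|_F^2\quad\text{for all }B,\ v. \tag{1.4}$$

## 2 The fast deterministic block Kaczmarz method

For an iterate $x_k$, put

$$r_k=b-Ax_k,\qquad d_k^{(i)}=\frac{|r_k^{(i)}|^2}{\|A^{(i)}\|_2^2},\qquad M_k=\max_{i\in[m]}d_k^{(i)}.$$

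The number $d_k^{(i)}$ is the squared distance from $x_k$ to the hyperplane of the $i$th equation.

**Algorithm 1** The FDBK method [3].

**Input:** $A$, $b$, $x_0$. For $k=0,1,\dots$, stop if $r_k=0$, and otherwise compute

$$\epsilon_k=\frac12\left(\frac{M_k}{\|r_k\|_2^2}+\frac1{\|A\|_F^2}\right), \tag{2.1}$$

$$\tau_k=\left\{i\in[m]\;\middle|\;d_k^{(i)}\ge\epsilon_k\|r_k\|_2^2\right\}, \tag{2.2}$$

$$\eta_k=\sum_{i\in\tau_k}r_k^{(i)}e_i, \tag{2.3}$$

$$x_{k+1}=x_k+\frac{\eta_k^Tr_k}{\|A^T\eta_k\|_2^2}A^T\eta_k. \tag{2.4}$$

The following property does not depend on how $\tau_k$ is chosen.

**Property 2.1** *If $\eta_k\ne0$, then $x_{k+1}$ is well defined and*

$$\|x_{k+1}-x_\star\|_2^2\le\|x_k-x_\star\|_2^2-\frac{\|\eta_k\|_2^2}{\lambda_{\max}(A_{\tau_k}A_{\tau_k}^T)}. \tag{2.5}$$

*Proof* Let $z=x_\star-x_k$. Then $z^TA^T\eta_k=r_k^T\eta_k=\|\eta_k\|_2^2>0$. Hence $A^T\eta_k\neq0$, the coefficient in (2.4) is $\alpha=\|\eta_k\|_2^2/\|A^T\eta_k\|_2^2$, and

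$$\|x_{k+1}-x_\star\|_2^2=\|z-\alpha A^T\eta_k\|_2^2=\|z\|_2^2-\alpha\|\eta_k\|_2^2 .$$

Since $\eta_k$ vanishes outside $\tau_k$, (1.4) with $B=A_{\tau_k}$ gives $\alpha\ge1/\lambda_{\max}(A_{\tau_k}A_{\tau_k}^T)$. □

## 3 Convergence analysis and error estimates

The next statement is [3, Theorem 3.1], with finite termination made explicit and the equality case written as an equivalence.

**Theorem 3.1** *Suppose that (1.1) is consistent, $A$ has no zero row, and $x_0\in\mathscr R(A^T)$. Then Algorithm 1 is well defined, and its iterates either terminate at $x_\star=A^\dagger b$ or converge to it. For every $k\ge0$ with $r_k\ne0$,*

$$\|x_{k+1}-x_\star\|_2^2\le\left(1-\gamma_k\frac{\|A_{\tau_k}\|_F^2}{\lambda_{\max}(A_{\tau_k}A_{\tau_k}^T)}\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}\right)\|x_k-x_\star\|_2^2, \tag{3.1}$$

*where, with $\zeta_k=\{i\in[m]\mid r_k^{(i)}\ne0\}$,*

$$\gamma_k=\frac12\left(\frac{\|A\|_F^2}{D_k}+1\right),\qquad D_k=q_k\|A_{\zeta_k}\|_F^2+(1-q_k)\|A_{\tau_k}\|_F^2, \tag{3.2}$$

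$$q_k=\begin{cases}\max\limits_{i\in\zeta_k\setminus\tau_k}d_k^{(i)}/M_k,&\text{if }\tau_k\ne[m]\text{ and }\zeta_k\ne\tau_k,\\[4pt] 1,&\text{otherwise.}\end{cases} \tag{3.3}$$

*Moreover, $q_k<1$ in the first line of (3.3), and $\gamma_k\ge1$, with equality if and only if $\tau_k=[m]$.*

*Proof* The increments in (2.4) lie in $\mathscr R(A^T)$, as do $x_0$ and $x_\star$. By (1.3), every computed iterate therefore satisfies

$$\|r_k\|_2^2\ge\lambda_{\min}(A^TA)\|x_k-x_\star\|_2^2. \tag{3.4}$$

In particular, $r_k=0$ implies $x_k=x_\star$. Suppose now that $r_k\ne0$, and drop the subscript $k$ except on the iterates.

The threshold in (2.2) is positive, so $\tau\subseteq\zeta$. Thus the first line of (3.3) applies exactly when $\zeta\setminus\tau\neq\emptyset$, and $0<q\le1$. Set

$$w_i=1\ \text{ on }\tau,\qquad w_i=q\ \text{ on }\zeta\setminus\tau,\qquad w_i=0\ \text{ outside }\zeta .$$

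By the definitions of $M$, $q$ and $\zeta$,

$$d^{(i)}/M\le w_i\le1,\qquad i\in[m]. \tag{3.5}$$

Multiplying by $\|A^{(i)}\|_2^2$ and summing over $i$ gives

$$\|r\|_2^2/M\le D\le\|A\|_F^2, \tag{3.6}$$

that is, $\|r\|_2^2/\|A\|_F^2\le\|r\|_2^2/D\le M$. Average each of these three numbers with the smallest of them. By (3.2) and (2.1), the three averages satisfy

$$\frac{\|r\|_2^2}{\|A\|_F^2}\le\gamma\,\frac{\|r\|_2^2}{\|A\|_F^2}\le\epsilon\|r\|_2^2\le M. \tag{3.7}$$

The first inequality of (3.7) says that $\gamma\ge1$.

The last says that $\tau$ contains every $i$ with $d^{(i)}=M$. Hence $\eta\neq0$, and $q<1$ whenever $\zeta\setminus\tau\ne\emptyset$. So $w_i=1$ exactly for $i\in\tau$. Since $D=\sum_i w_i\|A^{(i)}\|_2^2$ and no row is zero, $\gamma=1$ holds if and only if $\tau=[m]$.

The middle inequality, combined with (2.2) and (3.4), gives

$$\|\eta\|_2^2=\sum_{i\in\tau}d^{(i)}\|A^{(i)}\|_2^2\ge\epsilon\|r\|_2^2\|A_\tau\|_F^2\ge\gamma\,\|A_\tau\|_F^2\,\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}\,\|x_k-x_\star\|_2^2 .$$

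By Property 2.1, $x_{k+1}$ exists and satisfies (3.1).

Finally, by $\gamma\ge1$ and (1.4), the factor in (3.1) is at most $1-\lambda_{\min}(A^TA)/\|A\|_F^2$. This number is less than $1$ and independent of $k$, so an infinite sequence of iterates converges to $x_\star$. □

**Remark 3.2** Fix $\theta\in(0,1]$ and replace (2.1) by the relaxed rule $\epsilon_k=\theta M_k/\|r_k\|_2^2+(1-\theta)/\|A\|_F^2$ of [2, 11]. In passing from (3.6) to (3.7), average with weights $\theta$ and $1-\theta$. The rest of the proof is unchanged, so Theorem 3.1 holds under the same hypotheses with $\gamma_k=\theta\|A\|_F^2/D_k+1-\theta$. The estimate in [11, Theorem 3.1] has $\|A_{\zeta_k}\|_F^2$ in place of $D_k$, and $D_k$ is strictly smaller whenever $\zeta_k\ne\tau_k$.

## 4 Comparison and an example

Property 2.1 is a standard computation. It is contained in [3, Property 1 and (3.5)–(3.11)], and the direct expansion of the square appears in [12, (4.7)]. Bounding a weighted mean of the $d_k^{(i)}$ by their maximum is the basic device of Bai and Wu [1], and refinements of it appear in [10–12]. The quantity $D_k$ and the left inequality of (3.6) are due to Chen and Huang, who derive that inequality in the first of their three cases.

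What we add is the two-sided bound (3.5) and its use at the start of the argument. It needs only the trivial inequality $q_k\le1$. The nonemptiness of $\tau_k$ and the strict bound on $q_k$, which [3] establishes beforehand, then become consequences. Table 1 lists the steps that this removes.

**Table 1** The original proof and the present one. Equation numbers in the middle column refer to [3].

| Assertion | Proof in [3] | Present proof |
|---|---|---|
| The block is nonempty | A separate weighted-mean estimate | Last inequality of (3.7) |
| $\epsilon_k\ge\gamma_k/\Vert A\Vert_F^2$ | Three cases, (3.13)–(3.16) | Middle inequality of (3.7) |
| $\gamma_k\ge1$ and its equality case | Three cases, one of which uses that $\tau_k=[m]$ forces all distances to be equal | $w_i\le1$, with equality exactly on $\tau_k$ |
| The step exists and reduces the error | An argument by contradiction, then a projector and a selection matrix | One inner product, used for both |
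| The factor is nonnegative | (3.17)–(3.19) | Not needed; implied by (3.1) |

The present proof also needs no more estimates than the proofs of the weaker bound in [11, 12]. Those proofs in effect use the indicator of $\zeta_k$ where we use $w$. With $w$, the same single summation gives the full constant and the equality case, which they do not obtain. The separate check in [11] on the range of the contraction factor is not needed either.

**Example 4.1** Let

$$A=\begin{pmatrix}1&0\\0&1\\1&1\\1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\1\\1\end{pmatrix},\qquad x_0=0 .$$

Then $x_\star=(1,0)^T$, $A^TA=3I$, $\|A\|_F^2=6$ and $d_0=(1,0,\tfrac12,\tfrac12)^T$. The threshold in (2.2) is $\tfrac34$, so

$$\tau_0=\{1\},\qquad\zeta_0=\{1,3,4\},\qquad q_0=\tfrac12,\qquad D_0=3,\qquad\gamma_0=\tfrac32 .$$

The factor in (3.1) is $\tfrac14$, whereas replacing $q_0$ by $1$ gives $\tfrac9{20}$. Keeping $q_k$ thus gives a strictly stronger estimate.

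Here $\lambda_{\min}(A^TA)=3$ and $\lambda_{\max}(A_{\tau_0}A_{\tau_0}^T)=1$. The auxiliary inequality $\lambda_{\min}(A^TA)\le\lambda_{\max}(A_{\tau_k}A_{\tau_k}^T)$ asserted in [3, (3.17)] is therefore false in general. It serves there only to show that the contraction factor is nonnegative, so the theorem is unaffected. The proof above does not use it.

## 5 Conclusions

For a consistent system without zero rows and an initial guess in $\mathscr R(A^T)$, the theorem of Chen and Huang follows from expanding one square and summing the entrywise bound (3.5). The argument keeps the original constants and the equality case, and it applies equally to the relaxed greedy rule with $\theta\in(0,1]$.

## References

1. Bai, Z.-Z., Wu, W.-T.: On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J. Sci. Comput. **40**(1), A592–A606 (2018)
2. Bai, Z.-Z., Wu, W.-T.: On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. Appl. Math. Lett. **83**, 21–26 (2018)
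3. Chen, J.-Q., Huang, Z.-D.: On a fast deterministic block Kaczmarz method for solving large-scale linear systems. Numer. Algorithms **89**, 1007–1029 (2022)
4. Elfving, T.: Block-iterative methods for consistent and inconsistent linear equations. Numer. Math. **35**(1), 1–12 (1980)
5. Gower, R.M., Richtárik, P.: Randomized iterative methods for linear systems. SIAM J. Matrix Anal. Appl. **36**(4), 1660–1690 (2015)
6. Kaczmarz, S.: Angenäherte Auflösung von Systemen linearer Gleichungen. Bull. Int. Acad. Polon. Sci. Lett. A **35**, 355–357 (1937)
7. Necoara, I.: Faster randomized block Kaczmarz algorithms. SIAM J. Matrix Anal. Appl. **40**(4), 1425–1452 (2019)
8. Needell, D., Tropp, J.A.: Paved with good intentions: analysis of a randomized block Kaczmarz method. Linear Algebra Appl. **441**, 199–221 (2014)
9. Niu, Y.-Q., Zheng, B.: A greedy block Kaczmarz algorithm for solving large-scale linear systems. Appl. Math. Lett. **104**, 106294 (2020)
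10. Su, Y., Han, D., Zeng, Y., Xie, J.: On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988 (2023)
11. Wu, N.-C., Cui, L.-X., Zuo, Q.: On the relaxed greedy deterministic row and column iterative methods. arXiv:2203.15186 (2022)
12. Wu, N.-C., Zuo, Q., Wang, Y.: On the Polyak momentum variants of the greedy deterministic single and multiple row-action methods. arXiv:2212.06358 (2022)
13. Xiao, A.-Q., Yin, J.-F., Zheng, N.: On fast greedy block Kaczmarz methods for solving large consistent linear systems. arXiv:2210.05128 (2022)
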